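\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\expit}{\operatorname{expit}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nn}[1]{\lVert #1\rVert_n}
\newcommand{\lone}[1]{\lVert #1\rVert_1}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\begin{document}

\begin{center}
{\Large A short proof that bias-reduced score tests\\[1ex]
are uniformly doubly robust}\\[3ex]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A test of an exposure effect should keep its size after Lasso adjustment for
many confounders, even if one of the working models is wrong. Dukes, Avagyan
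and Vansteelandt constructed a score test with this property. We give a short,
elementary proof of their theorem, in which a triangle inequality replaces the
analysis of the variance estimator. For both of their concrete procedures we
also avoid a Taylor remainder bound that the original proof takes for granted;
an example shows that arbitrary smooth models need some such condition. Their
two companion theorems follow by the same route. For the sparsity-adaptive
one, monotonicity of the subgradient replaces the longest auxiliary argument
and removes a restricted eigenvalue condition and two further assumptions.
\end{abstract}

\section{Introduction}

Suppose that we observe $n$ independent copies of an outcome $Y$, a binary
exposure $A$ and a vector $L$ of $p$ covariates, and wish to know whether $A$
affects $Y$. When $p$ is large, adjustment for $L$ requires regularization.
Normal approximations that ignore this step can fail to hold uniformly over
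the parameter space \citep{leeb}.

A now standard remedy is to regress both $A$ and $Y$ on $L$
\citep{bch,dml}. Under conditional independence, the studentized average of
the products of residuals is asymptotically normal if both regressions are
accurate enough \citep[Theorem~6]{shah}. If one model is misspecified, the
method of fitting matters. The bias-reduction principle of \citet{vv} and
related calibration methods have been developed for high-dimensional data by
\citet{av}, \citet{tan}, \citet{srr} and \citet{gt}. \citet{dav}, henceforth
DAV, applied the principle to score tests, and \citet{dv} extended their
results to confidence intervals. The main result of DAV is their Theorem~2,
which says that the test is uniformly valid if either working model is
correct. Their Theorems~1 and~3 relax the sparsity conditions when both are
correct.

Here we reprove Theorem~2, and obtain the other two theorems along the way. As
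in DAV, convergence rates for the nuisance estimators are hypotheses. There
are three changes to the argument.
\begin{enumerate}
\item Much of the original proof concerns the variance estimator: squared
scores are expanded and the resulting terms are bounded one by one. We use
instead that the sample standard deviation is a seminorm
(Lemma~\ref{lem:reduce}). Given the Taylor bound that DAV use,
Theorem~\ref{thm2} then follows in a few lines.
\item For their two concrete procedures we do without that bound. We linearize
only the \emph{correct} model, for which $\log x\le x-1$ suffices, and control
the other model by Hoeffding's inequality.
\item For Theorem~\ref{thm3}, one inequality between subgradients
(Lemma~\ref{lem:weights}) replaces their analysis of the estimated weights.
\end{enumerate}

Several ingredients are borrowed. The conditioning argument for
Theorem~\ref{thm1} is that of DAV and \citet{shah}, and the use of the
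estimating equations with H\"older's inequality is that of \citet{av} and DAV.
Comparing fitted and ideal scores in the empirical $\ell_2$-norm is familiar
from \citet{dml}. Asymmetric decompositions like ours, and the argument for a
correct linear outcome model, appear for average treatment effects in
\citet{aiw}, \citet{tan} and \citet{bwz}. Power series were used to bound the
noise term of a nonlinear model by \citet{chi}. The comparison with ideal
weights is due to DAV, and monotonicity of subgradients is classical.

Section~\ref{sec:mot} recalls the test and Section~\ref{sec:red} gives the
identity on which the proofs rest. The theorems are stated in
Sections~\ref{sec:cor} and~\ref{sec:mis}, numbered as in the arXiv version of
DAV. Appendix~A contains the assumptions and all proofs.

\section{Motivation}\label{sec:mot}

The null hypothesis is $H_0: Y\perp\!\!\!\perp A\mid L$. The working models are
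\[
\cA:\ E(A|L)=\pi(L;\gamma)\in[0,1],\qquad \cB:\ E(Y|L)=m(L;\beta),
\]
with $\gamma,\beta\in\mathbb{R}^p$. The law of the data, the dimension and the
models may all vary with $n$. Let $\gamma_n$ and $\beta_n$ be the population
targets of estimators $\hat\gamma$ and $\hat\beta$; in a correct model the
target is the true value. Their numbers of non-zero entries are $s_\gamma$ and
$s_\beta$, and $s^*=s_\gamma\vee s_\beta$.

Write $\pi_i=\pi(L_i;\gamma_n)$ and $\hat\pi_i=\pi(L_i;\hat\gamma)$, and
define $m_i$ and $\hat m_i$ likewise. We work with the following vectors in
$\mathbb{R}^n$, which are multiplied entry by entry:
\begin{align*}
a&=A-\pi, & \hat a&=A-\hat\pi, & f&=\hat\pi-\pi, & U&=ae,\\
e&=Y-m, & \hat e&=Y-\hat m, & g&=\hat m-m, & \hat U&=\hat a\hat e.
\end{align*}
With $\En$ the sample average, put $\ip uv=\En(uv)$, $\nn u^2=\ip uu$ and
$\sd(u)=\nn{u-\En u}$. The test statistic is
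\[
T_n=\sqrt n\,\En(\hat U)/\sd(\hat U).
\]
Let $\mathcal{P}_n$ be a class of laws obeying $H_0$. We call the test
\emph{uniformly valid} if, for every $t\in\mathbb{R}$,
\begin{equation}\label{valid}
\lim_{n\to\infty}\ \sup_{P\in\mathcal{P}_n}
\bigl|\mathbb{P}_P(T_n\le t)-\Phi(t)\bigr|=0 .
\end{equation}
As in DAV, the hypotheses of each theorem are to hold along every sequence
$P_n\in\mathcal{P}_n$.

\section{A reduction for the test of the causal null}\label{sec:red}

If either model is correct, the ideal scores $U_i$ are i.i.d.\ with mean zero
under $H_0$. The error from fitting the models is $D_n=\En(U-\hat U)$. Since
$\hat a=a-f$ and $\hat e=e-g$,
\begin{equation}\label{id}
D_n=\ip ag+\ip{\hat e}f=\ip ef+\ip{\hat a}g .
\end{equation}
Lemma~\ref{lem:reduce} shows that (\ref{valid}) holds as soon as the fitted
values converge to their targets and $D_n=o_P(n^{-1/2})$. Each theorem is thus
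a bound on (\ref{id}). The first form is suited to a correct exposure model,
since $a$ is then centred noise, and the second to a correct outcome model.

\section{Validity when both models are correct}\label{sec:cor}

\subsection{Estimators}

In this section $\hat\gamma$ is any estimator computed from
$(A_i,L_i)_{i=1}^n$, and $\hat\beta$ is any estimator computed from
$(Y_i,L_i)_{i=1}^n$. Two separate Lasso or post-Lasso fits are the usual
choice.

\subsection{Asymptotic properties}

\begin{theorem}\label{thm1}
Let both models be correct, let Assumptions~\ref{as:dgp} and~\ref{as:pred}
hold, and suppose that
\begin{itemize}
\item[(i)] $(s_\gamma+s_\beta)\log(p\vee n)=o(n)$,
\item[(ii)] $s_\gamma s_\beta\log^2(p\vee n)=o(n)$.
\end{itemize}
Then the test is uniformly valid.
\end{theorem}

\section{Validity under model misspecification}\label{sec:mis}

\subsection{Estimators}

Take non-random positive penalties $\lambda_\gamma$ and $\lambda_\beta$, both
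$O(\sqrt{\log(p\vee n)/n})$. The bias-reduced estimators solve
\begin{equation}\label{br}
\En\{\hat a\,\nabla_\beta m(L;\hat\beta)\}\in
\lambda_\gamma\,\partial\lone{\hat\gamma},\qquad
\En\{\hat e\,\nabla_\gamma\pi(L;\hat\gamma)\}\in
\lambda_\beta\,\partial\lone{\hat\beta},
\end{equation}
where $\partial\lone x=\{z:\lVert z\rVert_\infty\le1,\ z^Tx=\lone x\}$. For
general smooth models, the proof of DAV uses the remainder bounds
\begin{equation}\label{taylor}
\begin{aligned}
\En\bigl[\hat a\{g-(\hat\beta-\beta_n)^T\nabla_\beta m(L;\hat\beta)\}\bigr]
&=O_P(\lVert\hat\beta-\beta_n\rVert_2^2),\\
\En\bigl[\hat e\{f-(\hat\gamma-\gamma_n)^T\nabla_\gamma\pi(L;\hat\gamma)\}\bigr]
&=O_P(\lVert\hat\gamma-\gamma_n\rVert_2^2),
\end{aligned}
\end{equation}
which are asserted there as Taylor expansions and are not listed among the
hypotheses. DAV implement (\ref{br}) in two cases.

\subsubsection{Example 1: continuous outcome}

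Here $\pi(L;\gamma)=\expit(\gamma^TL)$ and $m(L;\beta)=\beta^TL$. Then
$\hat\gamma$ is the ordinary logistic Lasso, so $f$ depends only on
$(A_i,L_i)_{i=1}^n$, and $\hat\beta$ is a linear Lasso with weights
$\hat w=\hat\pi(1-\hat\pi)$.

\subsubsection{Example 2: binary outcome}

Here $Y\in\{0,1\}$, $\pi(L;\gamma)=\expit(\gamma^TL)$ and
$m(L;\beta)=\expit(\beta^TL)$. Each estimator is a logistic Lasso with weights
supplied by the other.

\subsection{Asymptotic properties}

\begin{theorem}\label{thm2}
Let the working models be those of Example~1, those of Example~2, or any
smooth models for which (\ref{taylor}) holds, and let
$(\hat\gamma,\hat\beta)$ solve (\ref{br}). Suppose that at least one model is
correct, that Assumptions~\ref{as:dgp}, \ref{as:coef} and~\ref{as:predw} hold,
and that
\begin{itemize}
\item[(iii)] $(s_\gamma^2+s_\beta^2)\log^2(p\vee n)=o(n)$.
\end{itemize}
Then the test is uniformly valid.
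\end{theorem}

\begin{remark}
This covers every case to which the original proof applies. Smoothness alone
cannot replace (\ref{taylor}), because the models may change with $n$. To see
this, take $p=1$ and independent $A,Y,L$, with $Y\sim N(1,1)$ and $L$ uniform
on $\{-1,1\}$. Put
\[
m(L;\beta)=\beta L,\qquad
\pi(L;\gamma)=\expit\{n^{-1/2}h(n^{1/2}\gamma)\},\qquad h(x)=3x^2-2x^3 .
\]
Let $\cA$ be correct with $\gamma_n=n^{-1/2}$, and let $\beta_n=0$. Since
$h'(1)=0$, these values solve the unpenalized population version of
(\ref{br}). Set both penalties to $\sqrt{\log(n)/n}$. Since $h'(0)=0$ and
$\En\{(A-\frac12)L\}=O_P(n^{-1/2})$, the pair $(\hat\gamma,\hat\beta)=(0,0)$
solves (\ref{br}) with probability tending to one. It satisfies all the moment,
rate and sparsity conditions. However, $\hat U=(A-\frac12)Y$ has mean
asymptotic to $1/(4\sqrt n)$ and variance tending to $1/2$, so $T_n$ converges
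in law to $N(\sqrt2/4,1)$.
\end{remark}

\begin{corollary}\label{cor}
Suppose that the true propensity score is known and used in $T_n$, and that
$\hat\beta$ is computed from $(Y_i,L_i)_{i=1}^n$. Under
Assumptions~\ref{as:dgp} and~\ref{as:pred}, the test is uniformly valid if
$s_\beta\log(p\vee n)=o(n)$, whether or not $\cB$ is correct.
\end{corollary}

\begin{theorem}\label{thm3}
In Example~1, let $\cA$ be correct and let $(\hat\gamma,\hat\beta)$ solve
(\ref{br}). Suppose that Assumptions~\ref{as:dgp}, \ref{as:predw}
and~\ref{as:sel} hold, together with (i) and
\begin{itemize}
\item[(iv)] $s_\gamma s^*\log^2(p\vee n)=o(n)$.
\end{itemize}
Then the test is uniformly valid.
\end{theorem}

\begin{remark}
DAV additionally require near equality of two sets of estimating equations
(their Assumption~5), a bound on $\max_i|e_i|$ (their Assumption~7) and a
restricted eigenvalue condition. Their theorem also assumes that $\cB$ is
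correct, although a remark in their appendix anticipates extensions to a
misspecified $\cB$.
\end{remark}

\section{Discussion}

We have derived the three theorems from one identity and one reduction. On the
terms of the original proof, that is, granting (\ref{taylor}), the main theorem
needs only Lemma~\ref{lem:reduce} and Step~1 of Section~\ref{app:thm2}. The
remaining steps there serve to remove (\ref{taylor}) in the two examples. They
use neither $\ell_2$-rates for the coefficients nor eigenvalue bounds, and they
allow a misspecified logistic model to produce probabilities near $0$ or $1$.

We have not simplified the derivation of the nuisance rates. That is a separate
problem, in which conditions on the design do enter, and it accounts for part
of the length of analyses such as \citet{tan} and \citet{srr}.

\appendix
\numberwithin{equation}{section}
\section{Appendix A}

Fix a sequence $P_n\in\mathcal{P}_n$, to which $E$, $O_P$ and $o_P$ refer. It
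suffices to show that $T_n$ converges in law to $N(0,1)$, because $P_n$ can be
chosen to come within $1/n$ of the supremum in (\ref{valid}). Put
$\tau=\sqrt{\log(p\vee n)/n}$, and note that $\tau\ge n^{-1/2}$ for $n\geq3$.

\subsection{Proof of Theorem \ref{thm1}}

\begin{assumption}\label{as:dgp}
(Moments and covariates) There are constants $c>0$ and $C\ge1$ such that,
almost surely,
\[
E(e_i^4|L_i)\le C,\quad \lVert L_i\rVert_\infty\le C,\quad
E(a_i^2|L_i)\ge c,\quad E(e_i^2|L_i)\ge c .
\]
\end{assumption}

\begin{assumption}\label{as:pred}
(Prediction rates for separate fits) $\nn f=O_P(\sqrt{s_\gamma}\,\tau)$ and
$\nn g=O_P(\sqrt{s_\beta}\,\tau)$.
\end{assumption}

\begin{remark}
These, and Assumptions~\ref{as:coef} and~\ref{as:predw} below, are
Assumptions~1--4 of DAV, without their moment bound of order greater than four.
\end{remark}

\begin{lemma}\label{lem:reduce}
Let Assumption~\ref{as:dgp} hold and let at least one model be correct. If
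$\nn f+\nn g=o_P(1)$ and $D_n=o_P(n^{-1/2})$, then $T_n$ converges in law to
$N(0,1)$.
\end{lemma}

\begin{proof}
Under $H_0$, $a_i$ and $e_i$ are independent given $L_i$. Hence $E(U_i)=0$ and
$\sigma^2=E(U_i^2)\ge c^2$, while $|a_i|\le1$ gives $E(U_i^4)\le C$. By
Lyapunov's theorem, $\sqrt n\,\En(U)/\sigma$ converges in law to $N(0,1)$. By
Chebyshev's inequality for $\En(U)$ and $\En(U^2)$, $\sd(U)/\sigma\to1$ in
probability.

Now $\sd$ is a seminorm bounded by $\nn\cdot$, and $U-\hat U=ef+\hat ag$ with
$|f_i|,|\hat a_i|\le1$. The triangle and Cauchy--Schwarz inequalities give
\[
|\sd(\hat U)-\sd(U)|\le\nn{ef}+\nn g
\le\{\En(e^4)\}^{1/4}\nn f^{1/2}+\nn g=o_P(1),
\]
since $\En(e^4)$ has mean at most $C$. Apply Slutsky's lemma to
$T_n=\sqrt n\{\En(U)-D_n\}/\sd(\hat U)$.
\end{proof}

If $\cA$ is correct then, under $H_0$ and given $(Y_i,L_i)_{i=1}^n$, the $a_i$
are independent and centred with variances at most $1$. If $\cB$ is correct,
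the same holds for the $e_i$ given $(A_i,L_i)_{i=1}^n$, with variances at most
$C$. The conditional Chebyshev inequality therefore yields
\begin{align}
\sqrt n\,\ip av&=O_P(\nn v)
&&\text{if $\cA$ is correct and $v$ depends only on $(Y_i,L_i)_{i=1}^n$,}
\label{condA}\\
\sqrt n\,\ip ev&=O_P(\nn v)
&&\text{if $\cB$ is correct and $v$ depends only on $(A_i,L_i)_{i=1}^n$.}
\label{condB}
\end{align}

\begin{proof}[Proof of Theorem \ref{thm1}]
By (\ref{id}), $D_n=\ip ag+\ip ef-\ip fg$. Hence
\[
\sqrt n\,|D_n|\le O_P(\nn g+\nn f)+\sqrt n\,\nn f\nn g .
\]
The two terms are $o_P(1)$ by (i) and (ii), so Lemma~\ref{lem:reduce} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}\label{app:thm2}

\begin{assumption}\label{as:coef}
(Coefficient rates) Both $\hat\gamma-\gamma_n$ and $\hat\beta-\beta_n$ are
$O_P(s^*\tau)$ in $\ell_1$-norm and $O_P(\sqrt{s^*}\,\tau)$ in $\ell_2$-norm.
\end{assumption}

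\begin{assumption}\label{as:predw}
(Prediction rates for bias-reduced fits) $\nn f+\nn g=O_P(\sqrt{s^*}\,\tau)$.
\end{assumption}

Step~3 uses Hoeffding's maximal inequality
\citep[Lemma~2.2 and Section~2.5]{blm}: if $\xi_1,\dots,\xi_n\in[-1,1]$ are
independent and centred, and $V$ is a fixed set of at most $N$ vectors with
$\nn v\le1$, then
\begin{equation}\label{hoef}
E\max_{v\in V}|\ip\xi v|\le\sqrt{2\log(2N)/n}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm2}]
Condition (iii) says that $s^*\tau^2=o(n^{-1/2})$, and it implies
$s^*\tau\to0$. By Lemma~\ref{lem:reduce} and Assumption~\ref{as:predw}, it is
enough to prove that $D_n=O_P(s^*\tau^2)$.

\medskip\noindent\textbf{Step 1: models satisfying (\ref{taylor}).}
By (\ref{id}), $D_n=\ip{\hat a}g+\ip{\hat e}f+\ip fg$. The two averages in
(\ref{br}) have $\ell_\infty$-norms at most $\lambda_\gamma$ and
$\lambda_\beta$. So (\ref{taylor}) and H\"older's inequality give
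\[
|D_n|\le\lambda_\gamma\lone{\hat\beta-\beta_n}
+\lambda_\beta\lone{\hat\gamma-\gamma_n}+\nn f\nn g+O_P(s^*\tau^2)
=O_P(s^*\tau^2).
\]

We turn to Examples~1 and~2, without assuming (\ref{taylor}). By splitting the
sequence $P_n$ in two, we may suppose that the same model is correct for all
$n$. Steps~2 and~3 bound the two terms of $D_n=\ip{\hat e}f+\ip ag$ when that
model is $\cA$.

\medskip\noindent\textbf{Step 2: the term $\ip{\hat e}f$.}
The quantity $t_i=(\hat\gamma-\gamma_n)^TL_i$ is the logarithm of the odds
ratio $x=\hat\pi_i(1-\pi_i)/\{\pi_i(1-\hat\pi_i)\}$. Multiplying
$1-1/x\le\log x\le x-1$ by $\hat w_i=\hat\pi_i(1-\hat\pi_i)$ gives
\[
f_i-\frac{f_i^2}{1-\pi_i}\ \le\ \hat w_it_i\ \le\ f_i+\frac{f_i^2}{\pi_i}.
\]
As $\cA$ is correct, $\pi_i(1-\pi_i)=E(a_i^2|L_i)\ge c$, so
$|f_i-\hat w_it_i|\le f_i^2/c$. By (\ref{br}),
$\lVert\En(\hat e\hat wL)\rVert_\infty\le\lambda_\beta$. Therefore
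\begin{equation}\label{ef}
|\ip{\hat e}f|\le\lambda_\beta\lone{\hat\gamma-\gamma_n}
+c^{-1}\nn f\nn{\hat ef}.
\end{equation}
In Example~2, $\nn{\hat ef}\le\nn f$. In Example~1, $f$ depends only on
$(A_i,L_i)_{i=1}^n$, and given these variables $\nn{ef}^2$ has mean at most
$C\nn f^2$ under $H_0$. Markov's inequality then gives
\begin{equation}\label{resid}
\nn{\hat ef}\le\nn{ef}+\nn{gf}\le O_P(\nn f)+\lVert f\rVert_\infty\nn g .
\end{equation}
Since $\lVert f\rVert_\infty\le1$, the right side of (\ref{ef}) is
$O_P(s^*\tau^2)$ in both examples.

\medskip\noindent\textbf{Step 3: the term $\ip ag$.}
Let $\delta=\hat\beta-\beta_n$ and $\rho=C\lone\delta=O_P(s^*\tau)$. With
probability tending to one, $\max_i|\delta^TL_i|\le\rho\le1/2$, and then
\[
g_i=\sum_{k\ge1}b_{ik}(\delta^TL_i)^k,\qquad |b_{ik}|\le1,
\]
where $b_{ik}$ depends on the data only through $L_i$. In Example~1 only the
first term is present. In Example~2 this is the power series of $\expit$ at
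$\beta_n^TL_i$, and the bound on $b_{ik}$ is Cauchy's estimate: on the strip
$|\operatorname{Im}z|\le1$ we have $\operatorname{Re}\exp(-z)>0$, so $\expit$
is analytic there with modulus at most $1$. Put
\[
M_k=C^{-k}\max_{j_1,\dots,j_k}
\bigl|\En(a_ib_{ik}L_{ij_1}\cdots L_{ij_k})\bigr| .
\]
Applying (\ref{hoef}) given the covariates, with $N=p^k$, shows that
$E(M_k)\le2\sqrt k\,\tau$. Multiplying out the powers of $\delta^TL_i$, we get
\[
|\ip ag|\le\sum_{k\ge1}\rho^kM_k\le\rho\sum_{k\ge1}2^{1-k}M_k
=O_P(s^*\tau^2),
\]
because the last series has mean $O(\tau)$.

\medskip\noindent\textbf{Step 4: model $\cB$ correct.}
Example~2 is symmetric in $(A,\gamma)$ and $(Y,\beta)$, so Steps~2 and~3 apply
with the roles exchanged. In Example~1, use $D_n=\ip ef+\ip{\hat a}g$. The
first term is $O_P(n^{-1/2}\sqrt{s^*}\,\tau)$ by (\ref{condB}). The second is
at most $\lambda_\gamma\lone{\hat\beta-\beta_n}$ in absolute value, by
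(\ref{br}) and linearity. Both are $O_P(s^*\tau^2)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
Here $f=0$, so $\sqrt nD_n=\sqrt n\,\ip ag=O_P(\nn g)=o_P(1)$ by (\ref{condA}).
Apply Lemma~\ref{lem:reduce}.
\end{proof}

\subsection{An auxiliary result on estimated weights}

Consider Example~1 with $\cA$ correct. Let $\tilde\beta$ be the linear Lasso
with penalty $\lambda_\beta$ and the ideal weights $w=\pi(1-\pi)\ge c$. It is a
function of $(Y_i,L_i)_{i=1}^n$. Put $d_i=(\hat\beta-\tilde\beta)^TL_i$, so
that $\tilde\beta$ has residual vector $\hat e+d$.

\begin{lemma}\label{lem:weights}
$c\nn d\le\nn{\hat ef}$.
\end{lemma}

\begin{proof}
The optimality conditions are $\En(\hat w\hat eL)=\lambda_\beta\hat z$ and
$\En\{w(\hat e+d)L\}=\lambda_\beta\tilde z$, with
$\hat z\in\partial\lone{\hat\beta}$ and $\tilde z\in\partial\lone{\tilde\beta}$.
Subtract them and take the scalar product with $\hat\beta-\tilde\beta$:
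\[
\ip{(\hat w-w)\hat e}d-\ip{wd}d
=\lambda_\beta\bigl(\lone{\hat\beta}-\tilde z^T\hat\beta
+\lone{\tilde\beta}-\hat z^T\tilde\beta\bigr)\ge0 .
\]
Since $|\hat w_i-w_i|\le|f_i|$, it follows that $c\nn d^2\le\nn{\hat ef}\nn d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

\begin{assumption}\label{as:sel}
(Exposure rates and model size)
\begin{itemize}
\item[(a)] $\nn f=O_P(\sqrt{s_\gamma}\,\tau)$ and
$\lone{\hat\gamma-\gamma_n}=O_P(s_\gamma\tau)$.
\item[(b)] The union of the supports of $\hat\beta$ and $\tilde\beta$ has size
$\hat s=O_P(s^*)$.
\end{itemize}
\end{assumption}

\begin{remark}
Part (b) is Assumption~6 of DAV, and the first rate in (a) is their
Assumption~2(i). The second is the usual rate for the unweighted Lasso. Their
Assumption~3(i) is printed with $s^*$ in place of $s_\gamma$, but the proof of
their Lemma~1 uses it with $s_\gamma$, in the bound on $R_9$. We use it in that
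form too, and do not claim Theorem~\ref{thm3} under the slower rate.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm3}]
Put $r=\sqrt{s_\gamma s^*}\,\tau^2$, which is $o(n^{-1/2})$ by (iv). By (i),
$\nn f+\nn g=o_P(1)$. We have
$\lVert f\rVert_\infty\le C\lone{\hat\gamma-\gamma_n}=O_P(s_\gamma\tau)$ and
$\sqrt{s_\gamma s^*}\,\tau\to0$. Inequalities (\ref{ef}) and (\ref{resid}) used
no sparsity condition, so Lemma~\ref{lem:weights} and (\ref{resid}) give
\[
c\nn d\le\nn{\hat ef}=O_P(\sqrt{s_\gamma}\,\tau).
\]
Now write
\[
D_n=\ip{\hat e}f+\ip a{g-d}+\ip ad .
\]
The first term is $O_P(s_\gamma\tau^2)=O_P(r)$ by (\ref{ef}). The second is
$o_P(n^{-1/2})$ by (\ref{condA}), because
$g_i-d_i=(\tilde\beta-\beta_n)^TL_i$ and $\nn{g-d}=o_P(1)$.

For the third, fix an integer $K$ and let $k=\min(Ks^*,p)$. On the event
$\hat s\le k$, the vector $d$ lies in the span of some $k$ columns of the design
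matrix. The unit sphere of each such span has a $1/2$-net of at most $5^k$
points, and the supremum of a linear functional on the sphere is at most twice
its maximum modulus on the net
\citep[Corollary~4.2.13 and Lemma~4.4.1]{ver}. The union $V$ of these nets
depends only on the covariates and has at most $(5p)^k$ elements. On this event,
(\ref{hoef}) therefore gives
\[
|\ip ad|\le2\nn d\max_{v\in V}|\ip av|
=O_P(\sqrt{s_\gamma}\,\tau)\,O_P(\sqrt{s^*}\,\tau)=O_P(r).
\]
By Assumption~\ref{as:sel}(b), $\limsup_n\mathbb{P}(\hat s>k)\to0$ as
$K\to\infty$. Thus $D_n=o_P(n^{-1/2})$, and Lemma~\ref{lem:reduce} applies.
\end{proof}

\end{document}
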